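# The Cost of Resilience against Coordinated Dynamic Power Injection Attacks in Linearized Distribution Networks with Parallel Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to universal constant factors, the cost of a radial distribution network that keeps all voltages within a given range while any $k$ of its $n$ consumers inject arbitrary bounded power signals. We assume linearized power flow, one substation, integral voltage controllers, and identical circuits that can be installed in parallel at proportional cost. For $k\ge2$, lines are also allowed to bypass intermediate nodes. The optimal cost is of order $J_0+\Psi/\bar y$, where $J_0$ is the cost without a security requirement, $\bar y$ is the normalized voltage tolerance, and $\Psi$ is an explicit index of the consumer locations and $k$. A polynomial-time algorithm returns a radial plan of cost $(1+\varepsilon)J_0+O(\varepsilon^{-3}\Psi/\bar y)$ that is secure for all controller gains at once. Resilience is therefore almost free when $\Psi\ll\bar yJ_0$, and it dominates the cost when $\Psi\gg\bar yJ_0$. We also determine the largest factor that meshing can save in this model. It is $\Theta(\log(2n/k))$ for Euclidean or planar-graph distances and $\Theta(\min\{\log 2n,\,n/k\})$ for general distances.

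**Index Terms.** Approximation algorithms, distribution network planning, power injection attack, radiality.

## I. Introduction

Smart inverters share firmware and remote interfaces, and many are exposed to attackers [2]. One vulnerability can thus give control of power injections at many points of a grid. Sasahara, Yamada, Imura, and Sandberg [1] proposed to counter injection attacks at the planning stage. For one attacked node, they showed that the worst voltage deviation at that node is proportional to its path reactance, and they reduced planning to a mixed-integer linear program. On a 54-node benchmark, 2.1% more cost raised the tolerable attack power by 29.3%. Multiple targets were left for future work.

Three questions follow. When is resilience as cheap as in that benchmark? Can a near-optimal plan against a coordinated attack be computed efficiently? How much is lost by requiring a radial network?

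We answer these questions for attacks on any $k$ nodes, with the voltage constrained at every node. We keep the linearized dynamics of [1] and consider one substation. We enlarge the planner's options by parallel circuits and by express lines, which pass intermediate nodes without being tapped. Express lines are not needed when $k=1$.

There are two technical difficulties. First, the response at one node to an injection at another need not be monotone, so the argument of [1] does not extend to several attackers. We design the network so that every signal crosses a bounded number of stages of bounded gain, whatever the controller settings. Second, the $k$ attackers can be anywhere, and reinforcement must be shared among their possible locations at all length scales. We show that the optimal sharing is described by a majorizing measure, a tool from the theory of stochastic processes.

Our contributions in this model are as follows.

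1. We give the optimal radial cost up to universal constants, together with a polynomial-time constant-factor algorithm (Theorem 1). The relative surcharge for resilience tends to zero with $\Psi/(\bar yJ_0)$ and grows linearly when this ratio is large.
2. We show that meshing saves at most a logarithmic factor (Theorem 2), and that our bounds have the right order for all $n$ and $k$ (Theorem 3).

### Related Work

The closest work is [1], which builds on the attack analysis of line grids in [3]. Attacks on several inverters of a given network are studied in [4]–[6], and planning against physical damage in [7]. Approximation results for loss-minimizing reconfiguration, where demands and lines are fixed, appear in [8], [9]. With one attacker and single circuits, the problem of [1] asks for a light tree of bounded depth, as in [10]. Our cutting of a minimum spanning tree follows that work and its analogue for RC delay [11]. We know of no earlier approximation guarantee for planning against dynamic attacks on $k$ nodes.

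Sizing meshed networks by convex optimization is treated in [12], [13]. Corson [14] and Katifori *et al.* [15] found that fluctuating loads create loops in optimal networks. The moving sink of [15] is an averaged, static counterpart of our case $k=1$. Theorems 2 and 3 quantify what such loops can save against worst-case injections.

Majorizing measures are due to Fernique and Talagrand; see [16], [17] for power-type functionals such as ours. Borst *et al.* [18] compute such measures by convex programming and round them to trees, for functionals of log-concave type. Our trunk construction and minimax step adapt these ideas. We also use greedy nets in the style of [19], a Nash-Williams-type estimate [20], and Markov type [21]–[23].

### Organization

Sec. II formulates the problem, and Sec. III bounds the attack impact. Sec. IV characterizes the cost of radial planning. Sec. V compares radial and meshed plans, and Sec. VI concludes. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

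## II. Modeling and Problem Description

### A. Network and inverter model

Let $V=\{1,\dots,n\}$ be the consumers, let $0$ be the substation, and let $d$ be a metric on $V_0:=V\cup\{0\}$, such as the straight-line or road distance. Write $B(v,t):=\{u\in V:d(u,v)\le t\}$, and $d_e:=d(u,v)$ for a pair $e=\{u,v\}$.

**Assumption 1.** A line of length $d_e$ can be built between any pair $e$ of nodes, with any number $w_e$ of parallel circuits. Per unit length, each circuit has unit cost, reactance $x$, and resistance $\beta x$. The impedance of the line is that of one circuit divided by $w_e$.

A *plan* is a vector $w$ of nonnegative integers whose lines, the pairs with $w_e>0$, connect $V_0$. It is *radial* if its lines form a tree. A *fractional plan* allows real $w_e\ge0$. Put $g_e:=w_e/d_e$, and call $1/g_e$ the reactance of line $e$. The cost is
$$J(w):=\sum_e d_ew_e=\sum_e g_ed_e^2 .$$
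Every plan costs at least the length $J_0$ of a minimum spanning tree of $V_0$.

Let $L$ be the Laplacian with weights $g_e$, with row and column $0$ removed. The matrix $X:=L^{-1}$ is positive definite and entrywise nonnegative. In a radial plan, $X_{ij}$ is the reactance of the common part of the paths $\mathcal P_i$ and $\mathcal P_j$ from $i$ and $j$ to the substation.

Under linearized power flow, changes $p$ and $q$ in active and reactive injection change the squared voltages by $y=2xX(\beta p+q)$. On trees this is the model of [1]. As there, each inverter integrates its own voltage error, and thermal limits and saturation are not modeled.

### B. Attack model and resiliency metric

The attacker selects a fixed set $S$ of at most $k$ consumers, where $1\le k\le n$. At each of them it injects an arbitrary measurable signal of apparent power at most $C$. By [1, Lemma 1], this is equivalent to a reactive injection of magnitude at most $C_0:=C\sqrt{1+\beta^2}$.

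We measure power in units of $C_0$ and $y$ in units of $2xC_0$. The deviation from equilibrium then obeys
$$\dot q=-Ky,\qquad y=X(q+a),\qquad q(0)=0, \tag{1}$$
where $K\ge0$ is diagonal, $|a_j(t)|\le1$ for $j\in S$, and $a_j=0$ otherwise. The *impact* is
$$I(w,K):=\sup_{S,\,a}\ \sup_{t\ge0}\ \max_{i\in V}|y_i(t)| .$$

### C. Resilient planning problem

Given a tolerance $\bar y>0$, the problem is
$$\min\ J(w)\quad\text{s.t.}\quad I(w,K)\le\bar y. \tag{2}$$
Let $J_{\rm rad}$ be the optimum over radial plans, and $J_{\rm mesh}$ the optimum over all plans. In our units, doubling the attack power amounts to halving $\bar y$.

## III. Bounds on the Attack Impact

Define the static impact
$$D(w):=\max_i\max_{|S|\le k}\sum_{j\in S}X_{ij}.$$
A unit step on $S$ gives $y(0)=X\mathbf 1_S$. Hence $I\ge D$, and the same is true for any controller whose output cannot jump, even a nonlinear or centralized one. All our lower bounds on cost use the dynamics only through this inequality.

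For a stable proper transfer function $f$, let $\|f\|$ be the magnitude of its feedthrough plus the $L^1$ norm of the rest of its impulse response. This norm is submultiplicative. The transfer matrix of (1) is $G(s)=(L+K/s)^{-1}$, so
$$D(w)\le I(w,K)\le\max_i\max_{|S|\le k}\sum_{j\in S}\|G_{ij}\|. \tag{3}$$
The first lemma uses the same symmetry as the analysis in [1].

**Lemma 1.** For every plan and every $K\ge0$, we have $\|G_{ij}\|\le2\sqrt{X_{ii}X_{jj}}$.

*Proof.* Let $\phi_p$ be orthonormal eigenvectors of $X^{1/2}KX^{1/2}$, with eigenvalues $\omega_p\ge0$, and put $\psi_p:=X^{1/2}\phi_p$. Then
$$G(s)=\sum_p\frac{s}{s+\omega_p}\psi_p\psi_p^\top,\qquad X=\sum_p\psi_p\psi_p^\top .$$
Since $\|s/(s+\omega_p)\|\le2$, the Cauchy–Schwarz inequality gives the claim. ∎

Next, split a radial plan into a *core*, which is a subtree containing $0$, and the pendant subtrees that remain. Let $G^\circ$ be the block-diagonal transfer matrix of the pendant subtrees when the core voltages are held fixed.

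Suppose $i$ lies in a pendant subtree whose top node $p$ is joined to a core node $b$ by a line of reactance $x_p$. Put $b(i):=b$ and $H_i:=G^\circ_{ip}/x_p$. For a core node, put $b(i):=i$ and $H_i:=1$. Extend $G^\circ$ by zero to the core, and $G$ by zero to node $0$.

**Lemma 2.** We have
$$G_{ij}=G^\circ_{ij}+H_i\,G_{b(i)b(j)}\,H_j .$$
If $i$ is outside the core and the path from $i$ to $b(i)$ has reactance at most $\alpha x_p$, then $\|H_i\|\le2\sqrt\alpha$.

*Proof.* The only entries of $L+K/s$ between the core and a pendant subtree are $-1/x_p$, in positions $(p,b)$ and $(b,p)$. The identity is therefore the block inversion formula. The bound is Lemma 1 applied to $G^\circ$. ∎

The last lemma is needed only for the second example in Theorem 3.

**Lemma 3.** For every plan, there are strictly positive gains with $I\le3D$.

*Proof.* Switch on the controllers one at a time. Let $G^{(p)}$ be the transfer matrix when only $K_1,\dots,K_p$ are positive, so that $G^{(0)}=X$. With $\tilde G:=G^{(p-1)}$, the Sherman–Morrison formula gives
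$$G^{(p)}_{ij}=\tilde G_{ij}-\frac{\tilde G_{ip}\tilde G_{pj}}{s/K_p+\tilde G_{pp}} .$$
The matrix $X^{(p)}:=G^{(p)}(0)$ is the inverse of the principal submatrix of $L$ on $\{p+1,\dots,n\}$, padded with zeros. It is entrywise nonnegative, and $X^{(n)}=0$.

Put $\chi:=\tilde G_{pp}(0)>0$ and $F:=(s/K_p+\chi)^{-1}$, so that $\|F\|=1/\chi$. For any fixed stable proper rational $f$,
$$\|(f-f(0))F\|\le2K_p\|(f-f(0))/s\|\to0\quad\text{as }K_p\to0 .$$
Hence $(s/K_p+\tilde G_{pp})^{-1}=F\,(1+(\tilde G_{pp}-\chi)F)^{-1}$ differs from $F$ by $o(1)$ in norm. It follows that
$$\|G^{(p)}_{ij}-\tilde G_{ij}\|\to X^{(p-1)}_{ip}X^{(p-1)}_{pj}/\chi=X^{(p-1)}_{ij}-X^{(p)}_{ij}.$$
Choose $K_1,K_2,\dots$ successively small and sum over $p$. This gives $\|G_{ij}\|\le2X_{ij}+D/k$ for all $i,j$, and (3) completes the proof. ∎

## IV. Characterization of the Cost of Radial Planning

### A. The exposure index

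Let $\mu$ be a measure on a set $V'\subseteq V$, and let $\tau>0$. For $v\in V'$ define the radius
$$r(v):=\min\big\{d(v,0),\ \inf\{t\ge0:\mu(B(v,t))\ge\tau\}\big\}.$$
This function is 1-Lipschitz. Starting from $N=\{0\}$, scan $V'$ in order of nondecreasing radius, and add $v$ to $N$ if $d(v,N)>4r(v)$. We call the final set the *net* of $(\mu,\tau)$.

**Lemma 4.** The net has the following properties.

(a) $d(v,N)\le4r(v)$ for all $v\in V'$.

(b) Each $u\in N\setminus\{0\}$ is at distance more than $4r(u)$ from every other point of $N$. The balls $B(u,r(u))$ are disjoint, and each has measure at least $\tau$.

(c) If $u\in N\setminus\{0\}$ and $v\in V'\cap B(u,r(u))$, then $r(v)\ge\frac34r(u)$.

*Proof.* Parts (a) and (b) follow from the selection rule and the scanning order; note that $r(u)<d(u,0)$ for a selected $u$. If (c) failed, $v$ would be scanned before $u$. Some point of $N$ would then already lie within $4r(v)<3r(u)$ of $v$, hence within $4r(u)$ of $u$. So $u$ would be rejected. ∎

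Apply the construction to the counting measure on $V$ with $\tau=k$. Denote the radii by $r_i$ and the net by $Z\cup\{0\}$, and call the elements of $Z$ *centers*. By definition,
$$|\{j\in V:d(i,j)<r_i\}|<k. \tag{4}$$
For each center $z$, fix a set $S_z$ of $k$ consumers in $B(z,r_z)$. These sets are disjoint, so $|Z|\le n/k$.

For a probability measure $\lambda$ on $Z$, put
$$\Gamma_\lambda(z):=\int_0^{d(z,0)}\frac{dt}{\sqrt{\lambda(B(z,t))}},\qquad \Gamma:=\inf_\lambda\max_{z\in Z}\Gamma_\lambda(z).$$
The infimum is over measures of full support, and $\Gamma:=0$ if $Z$ is empty. The *exposure index* is
$$\Psi:=\sum_{i\in V}r_i^2+k\Gamma^2. \tag{5}$$
The first term accounts for gathering consumers into groups of $k$. The second accounts for a trunk that withstands an attack on any one group.

Each $\Gamma_\lambda(z)$ is a finite sum of convex functions of $\lambda$. Mixing with the uniform measure shows that the constraints $\lambda(z)\ge1/(2|Z|)$ raise the infimum by a factor of at most $\sqrt2$. Under these constraints, the objective has Lipschitz constant at most $\mathrm{poly}(n)\max_zd(z,0)\le\mathrm{poly}(n)\Gamma$. The projected subgradient method therefore finds, in polynomial time, a measure with
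$$\lambda(z)\ge\frac1{2|Z|}\ \ \text{for all }z,\qquad\gamma:=\max_z\Gamma_\lambda(z)\le2\Gamma. \tag{6}$$

### B. Lower bound for radial plans

**Lemma 5.** Every fractional radial plan satisfies $\sum_ir_i^2\le4JD$. For every probability measure $\lambda$ on $Z$, it also satisfies
$$\sum_{z:\lambda(z)>0}\lambda(z)\Gamma_\lambda(z)\le8\sqrt{JD/k}. \tag{7}$$
Consequently, $\Psi\le68JD$.

*Proof.* For a line $e$, let $T_e$ be the set of downstream consumers, and put $\kappa_e:=\min\{k,|T_e|\}$. The sets $T_e$ with $e\in\mathcal P_i$ are nested. Hence a single set $S$ with $|S|\le k$ meets each of them in $\kappa_e$ nodes, and
$$\sum_{e\in\mathcal P_i}\kappa_e/g_e\le D. \tag{8}$$
Let $s_e(i)$ be the length of the tree path from $i\in T_e$ to the downstream end of $e$. Order $T_e$ by $s_e$, breaking ties arbitrarily. If $j$ precedes $i$, then $d(i,j)\le2s_e(i)$.

*The radii.* Let $E_i:=\{e\in\mathcal P_i:s_e(i)<r_i/2\}$. These lines have total length at least $r_i/2$, because $r_i\le d(i,0)$. By (8) and the Cauchy–Schwarz inequality,
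$$r_i^2/4\le D\sum_{e\in E_i}g_ed_e^2/\kappa_e .$$
By (4), $e\in E_i$ is possible only for the first $\kappa_e$ nodes of $T_e$. Summing over $i$ gives $\sum_ir_i^2\le4JD$.

*The centers.* Give each $i\in S_z$ the weight $\pi_i:=\lambda(z)/k$, and all other consumers weight zero. Let $\Pi_e(i)$ be the weight of $i$ and its predecessors in $T_e$.

Suppose $j\in S_{z'}$ precedes $i\in S_z$, with $z'\ne z$. Lemma 4(b) gives
$$d(z,z')\le r_z+r_{z'}+2s_e(i)\le\tfrac12d(z,z')+2s_e(i),$$
so $z'\in B(z,4s_e(i))$. Each center $z'$ contributes at most $\kappa_e\lambda(z')/k$ to $\Pi_e(i)$. Therefore
$$\lambda(B(z,4s_e(i)))\ge k\,\Pi_e(i)/\kappa_e .$$
The path $\mathcal P_i$ has length at least $d(z,0)-r_z>d(z,0)/4$. Substituting $t=4s$ in the integral, we obtain, whenever $\pi_i>0$,
$$\Gamma_\lambda(z)\le4\sum_{e\in\mathcal P_i}d_e\sqrt{\frac{\kappa_e}{k\,\Pi_e(i)}} .$$
Average with the weights $\pi_i$, and use $\sum_{i\in T_e}\pi_i/\sqrt{\Pi_e(i)}\le2\sqrt{\pi(T_e)}$. The left side of (7) is then at most
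$$8\sum_ed_e\sqrt{\frac{\kappa_e\pi(T_e)}k}\le8\sqrt{\frac Jk}\Big(\sum_i\pi_i\sum_{e\in\mathcal P_i}\frac{\kappa_e}{g_e}\Big)^{1/2}\le8\sqrt{\frac{JD}k}.$$

Finally, Sion's minimax theorem gives
$$\Gamma=\sup_\mu\inf_\lambda\sum_z\mu(z)\Gamma_\lambda(z),$$
where $\mu$ ranges over probability measures on $Z$. Let $\lambda$ tend to $\mu$ and apply (7). This yields $k\Gamma^2\le64JD$. ∎

### C. Construction of the trunk

**Lemma 6.** Let $\lambda$ satisfy (6), and let $\xi>0$. One can construct in polynomial time a system of links on $Z\cup\{0\}$, with real circuit numbers and total cost at most $1152\gamma^2/\xi$, in which every center has a path to $0$ of reactance at most $\xi$.

*Proof.* Choose $\bar m=O(\log 2n)$ with $2\cdot16^{-\bar m}\le\min_z\lambda(z)$. For $0\le m\le\bar m$, let $\rho_m$ and $N_m$ be the radius function and net of $(\lambda,2\cdot16^{-m})$. Then $N_0=\{0\}$, $N_{\bar m}=Z\cup\{0\}$, and $\rho_{m+1}\le\rho_m$.

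If $t<\rho_m(z)$, then $4^m<\sqrt2\,\lambda(B(z,t))^{-1/2}$. Summing the geometric series in $m$ and integrating in $t$ gives
$$\sum_m4^m\rho_m(z)\le2\gamma. \tag{9}$$
For each $m<\bar m$, link every $u\in N_{m+1}\setminus N_m$ to a nearest point of $N_m$, using $12\gamma4^{-m}/\xi$ circuits.

*Reactance.* Start at $z_{\bar m}=z$, and let $z_m$ be the point of $N_m$ nearest to $z_{m+1}$, as chosen above. Put $\ell_m:=d(z_{m+1},z_m)$ and $\delta_m:=d(z,z_m)$. Lemma 4(a) gives
$$\ell_m\le\delta_{m+1}+4\rho_m(z),\qquad\delta_m\le2\delta_{m+1}+4\rho_m(z).$$
By (9), the sum $\Sigma:=\sum_m4^m\delta_m$ satisfies $\Sigma\le\Sigma/2+8\gamma$. Hence $\sum_m4^m\ell_m\le\Sigma/4+8\gamma\le12\gamma$, and the reactance is at most $\xi$.

*Cost.* Let $u\in N_{m+1}\setminus\{0\}$ and $v\in Z\cap B(u,\rho_{m+1}(u))$. Parts (a) and (c) of Lemma 4 give
$$d(u,N_m)\le\rho_{m+1}(u)+4\rho_m(v)\le6\rho_m(v).$$
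These balls are disjoint and have measure at least $16^{-m}/8$. Averaging over each of them,
$$\sum_{u\in N_{m+1}}d(u,N_m)\le48\cdot16^m\sum_v\lambda(v)\rho_m(v).$$
By (9), the total cost is at most $(12\gamma/\xi)\cdot96\gamma$. ∎

### D. Planning algorithm

Fix $\varepsilon\in(0,1]$ and $Y>0$. Root a minimum spanning tree $\mathcal F$ at $0$, and let $d_{\mathcal F}$ be its path metric. For a set $A$ of consumers, let $\Lambda(A)$ be the total length of their parent edges, and put
$$\kappa(A):=\min\{k,|A|\},\qquad\sigma(A):=\kappa(A)\Lambda(A).$$

**Step 1 (clusters).** Process the consumers from the leaves upward. Let $A_v$ consist of $v$ and the sets of those children that have not been closed. Close $A_v$ if $\sigma(A_v)\ge\varepsilon^2Y$. The closed sets are the *ordinary clusters*. The remaining nodes, including $0$, form the *root cluster*.

Each cluster gets a *hub*. The hub of the root cluster is $0$. An ordinary cluster $A$ is *heavy* if $\sigma(A)\ge Y$, and then its hub is its top node. Otherwise it is *light*, and its hub is a node of $A$ with the least $r_i$.

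**Step 2 (trunk).** For the hub $h$ of each ordinary cluster, let $z(h)$ be a nearest point of $Z\cup\{0\}$. Apply Lemma 6 with $\xi:=\varepsilon^3Y/k$. Keep only the paths of the points $z(h)$, and round their circuit numbers up. From this system, extract a shortest-path tree from $0$ with respect to reactance. Let $W\ni0$ be its node set.

**Step 3 (feeders).** If the hub $h$ of a cluster $A$ is not in $W$, join it to $z(h)$ with $\lceil\kappa(A)\,d(h,z(h))/(\varepsilon Y)\rceil$ circuits.

**Step 4 (laterals).** Call the hubs and the nodes of $W$ *anchors*. Root each cluster, as a subtree of $\mathcal F$, at its hub. For a non-anchor $v$, let $p(v)$ be its parent and $b(v)$ its closest anchor ancestor in this rooting. Define $\Lambda'$ like $\Lambda$, using the new parent edges.

Process the non-anchors upward. Let $U_v$ consist of $v$ and the unclosed sets of its non-anchor children. Close $U_v$ if
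$$d(p(v),b(v))\le\varepsilon\Lambda'(U_v). \tag{10}$$
This always holds when $p(v)$ is an anchor. Each closed set $U_v$ is a *lateral*. Build its edges in $\mathcal F$ and the line $\{v,b(v)\}$, all with one circuit.

The output is a radial plan. Indeed, each hub outside the trunk has one line to the trunk, and each lateral has one line to an anchor.

**Lemma 7.** The plan satisfies
$$J\le(1+67\varepsilon)J_0+\frac{64\sum_ir_i^2+2304\,k\gamma^2}{\varepsilon^3Y}.$$

*Proof.* By (10) and the triangle inequality, a lateral $U$ costs at most $(1+\varepsilon)\Lambda'(U)$. All laterals together cost at most $(1+\varepsilon)J_0$.

In the trunk, rounding at most doubles the cost of links with at least one circuit. On any one kept path, the other links have total length at most $\xi$, since their length is less than their reactance. Each ordinary cluster has $k\Lambda(A)\ge\varepsilon^2Y$, so $\xi\le\varepsilon\Lambda(A)$. The trunk therefore costs at most $2304\gamma^2/\xi+\varepsilon J_0$.

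Consider the feeder of a cluster $A$, and write $\kappa=\kappa(A)$ and $\Lambda=\Lambda(A)$. Its length $\ell$ is at most $4r_h$, and it costs at most $\kappa\ell^2/(\varepsilon Y)+\ell$. We use $\ell\le\ell^2/t+t$, valid for any $t>0$.

If $A$ is light, take $t=\varepsilon^3Y/\kappa\le\varepsilon\Lambda$. Since $\kappa r_h^2\le\sum_{i\in A}r_i^2$, the feeder costs at most
$$\frac{32}{\varepsilon^3Y}\sum_{i\in A}r_i^2+\varepsilon\Lambda .$$

If $A$ is heavy, sum $r_h^2\le2r_i^2+2d(i,h)^2$ over any $\kappa$ nodes of $A$. The set $A\setminus\{h\}$ is a union of unclosed sets $A_c$. Each of them contributes at most $\kappa(A_c)\Lambda(A_c)^2\le\varepsilon^2Y\Lambda(A_c)$ to $\sum d(i,h)^2$. Hence
$$\kappa r_h^2\le2\sum_{i\in A}r_i^2+2\varepsilon^2Y\Lambda .$$
With $t=\varepsilon Y/\kappa\le\varepsilon\Lambda$, the feeder costs at most
$$\frac{32\kappa r_h^2}{\varepsilon Y}+\varepsilon\Lambda\le\frac{64}{\varepsilon Y}\sum_{i\in A}r_i^2+65\varepsilon\Lambda .$$
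Adding the costs of laterals, trunk, and feeders proves the claim. ∎

**Lemma 8.** The plan satisfies $I(w,K)\le82Y$ for every diagonal $K\ge0$.

*Proof.* Let $i$ belong to a lateral $U=U_v$ in a cluster with hub $h$. Put $x_v:=d(v,b(v))$, and let $\chi_i$ be the reactance of the path from $i$ to $b(v)$. We claim that
$$\chi_i\le2x_v/\varepsilon,\qquad\kappa(U)\chi_i\le Y. \tag{11}$$
Every child $c$ of $v$ in $U$ violates (10), so $\Lambda'(U_c)<x_v/\varepsilon$. This gives the first bound.

For the second, note that $\chi_i\le d_{\mathcal F}(i,h)$. In a light cluster $A$, we have $\kappa(U)d_{\mathcal F}(i,h)\le\sigma(A)<Y$. In a heavy cluster or the root cluster, $U$ lies in the unclosed set $A_c$ of a child of $h$. Then $\kappa(U)d_{\mathcal F}(i,h)\le\sigma(A_c)<Y$.

Apply Lemma 2 with the anchors as the core. By (11) and Lemma 1, every $i\in V$ and every $S$ with $|S|\le k$ satisfy
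$$\sum_{j\in S}\|G_{ij}\|\le2Y+\frac8\varepsilon\sum_{j\in S}\|G_{b(i)b(j)}\|. \tag{12}$$

Now apply Lemma 2 with $W$ as the core. An anchor outside $W$ is the top node of its pendant subtree, so its factor $H$ has norm at most $2$. Entries of $G$ between trunk nodes have norm at most $2\xi$ by Lemma 1. Thus $\|G_{bb'}\|\le8\xi$ for any two anchors, unless $b=b'$ is a hub outside $W$.

In that case, let $A$ be the cluster of $b$. Its feeder has reactance at most $\varepsilon Y/\kappa(A)$, so the bound increases by at most $2\varepsilon Y/\kappa(A)$. At most $\kappa(A)$ nodes $j\in S$ have $b(j)=b$. Hence (12) is at most
$$2Y+\frac8\varepsilon(2\varepsilon Y+8k\xi)\le82Y,$$
and (3) completes the proof. ∎

We can now state the main result.

**Theorem 1.** Under Assumption 1, there is a universal constant $c$ such that, for all $d$, $k$, $K\ge0$, $\bar y>0$, and $\varepsilon\in(0,1]$,
$$\max\Big\{J_0,\ \frac{\Psi}{68\,\bar y}\Big\}\ \le\ J_{\rm rad}\ \le\ (1+\varepsilon)J_0+\frac{c\,\Psi}{\varepsilon^3\bar y}.$$
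A radial plan within the upper bound can be computed in polynomial time, and it is feasible for all $K\ge0$ simultaneously. In particular, $J_{\rm rad}\asymp J_0+\Psi/\bar y$, and $\varepsilon=1$ gives a constant-factor approximation.

*Proof.* The lower bound follows from Lemma 5 and $D\le I\le\bar y$. For the upper bound, run the algorithm with $Y=\bar y/82$ and with $\varepsilon/67$ in place of $\varepsilon$. Then apply (6) and Lemmas 7 and 8. ∎

Put $\theta:=\Psi/(\bar yJ_0)$. Taking $\varepsilon=\min\{1,\theta^{1/4}\}$ gives
$$\max\{1,\theta/68\}\le J_{\rm rad}/J_0\le1+O(\theta^{1/4}+\theta).$$
The single number $\theta$ thus separates the instances in which resilience is almost free from those in which it dominates the budget.

*Example.* Let $k=1$, and let $V_0$ be a square lattice with unit spacing. Then $J_0=n$, $r_i=0$, and $Z=V$. The uniform measure has $\lambda(B(z,t))\gtrsim\max\{1,t^2\}/n$ for $t\le d(z,0)$, so $\Psi\lesssim n\log^2n$. Any tolerance $\bar y\gg\log^2n$ is therefore met at cost $(1+o(1))J_0$. In contrast, every radial plan with single circuits has impact of order at least $\sqrt n$, because some node is that far from the substation.

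*Remark (restricted corridors).* For $k=1$, Theorem 1 and Theorem 2 below also hold when lines must be edges of a given connected graph on $V_0$, as in [1]. Take $d$ to be its shortest-path metric. The lower bounds persist, because an edge longer than $d_e$ is electrically equivalent to a cheaper fractional line of length $d_e$. For the upper bound, compute a plan for tolerance $\bar y/2$. Lay each line along a shortest path of the graph, adding circuit numbers on shared edges. A shortest-path tree with respect to reactance then has $X_{ii}\le\bar y/2$ for all $i$, so $I\le\bar y$ by Lemma 1.

## V. The Price of Radiality

### A. Lower bounds for meshed plans

We bound the two terms of $\Psi$ separately. In this subsection, $w$ is any fractional plan.

**Lemma 9.** $k\Gamma^2\lesssim\log(2n/k)\,JD$.

*Proof.* Assume $Z\ne\emptyset$. Define a measure on $V$ by $\nu(v):=\sum_{e\ni v}g_ed_e^2$, so that $\nu(V)\le2J$. Fix a center $z$, and put $\Delta:=d(z,0)$ and $\nu_t:=\nu(\{v:d(v,z)<2t\})$.

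We first show that, for positive numbers $t_1,\dots,t_m\in[r_z,\Delta/2]$ with $t_j\ge2t_{j+1}$,
$$\sum_j t_j^2/\nu_{t_j}\le D/k. \tag{13}$$
Let $f_j(v)$ equal $1$ for $d(v,z)\le t_j$, equal $0$ for $d(v,z)\ge2t_j$, and be linear in $d(v,z)$ in between. Put $\alpha_j:=t_j^2/\nu_{t_j}$ and $f:=\sum_j\alpha_jf_j$. Then $f(0)=0$, and $f=\sum_j\alpha_j$ on $S_z$.

Write $\nabla_e$ for the difference across line $e$. The intervals $(t_j,2t_j)$ are disjoint, so $\sum_jt_j|\nabla_ef_j|\le d_e$. Hence
$$(\nabla_ef)^2\le d_e^2\sum_{j:\nabla_ef_j\ne0}\alpha_j^2/t_j^2 .$$
A line with $\nabla_ef_j\ne0$ has an end at distance less than $2t_j$ from $z$. Therefore $f^\top Lf\le\sum_j\alpha_j$. Now (13) follows from
$$k^2\Big(\sum_j\alpha_j\Big)^2=(\mathbf 1_{S_z}^\top f)^2\le(\mathbf 1_{S_z}^\top X\mathbf 1_{S_z})(f^\top Lf)\le kD\sum_j\alpha_j .$$

Next, move the $\nu$-mass of each consumer to a nearest center and normalize. Let $\lambda$ be the average of this measure and the uniform measure on $Z$. Then $\lambda(B(z,4t))\ge\nu_t/(4J)$ for all $t>0$.

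Take $t_j:=2^{-j}\Delta$ and $\bar m:=1+\lceil\frac12\log_2|Z|\rceil$. Let $m\le\bar m$ be the largest index with $t_m\ge r_z$; it is at least $1$ by Lemma 4(b). The intervals $[4t_j,8t_j]$, $1\le j\le m$, cover $[4t_m,\Delta]$. By (13) and the Cauchy–Schwarz inequality, the range $t\ge4t_m$ contributes to $\Gamma_\lambda(z)$ at most
$$8\sqrt J\sum_{j=1}^m t_j/\sqrt{\nu_{t_j}}\le8\sqrt{\bar mJD/k}.$$

It remains to treat $[0,4t_m]$. If $m=\bar m$, the bound $\lambda(z)\ge1/(2|Z|)$ limits its contribution to $2\sqrt2\,\Delta$. This is at most $8\sqrt{JD/k}$, by (13) for the single scale $t_1$.

If $m<\bar m$, then $4t_m<8r_z$. By Lemma 4(b), all consumers at distance less than $2r_z$ from $z$ send their mass to $z$. So (13) for the single scale $r_z$ gives $\lambda(z)\ge kr_z^2/(4JD)$, and the contribution is at most $16\sqrt{JD/k}$.

Thus $\Gamma\le(8\sqrt{\bar m}+16)\sqrt{JD/k}$. Since $|Z|\le n/k$, the claim follows. ∎

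The *Markov type 2 constant* $M$ of a metric space is the least number such that
$$\mathbb E\,d(f(\zeta_t),f(\zeta_0))^2\le M^2\,t\;\mathbb E\,d(f(\zeta_1),f(\zeta_0))^2$$
for every stationary reversible finite Markov chain $(\zeta_t)$, every map $f$ into the space, and every $t\in\mathbb N$. We use three known bounds:

- $M\le1$ for subsets of Euclidean space [21];
- $M\le4\sqrt{p-1}$ for subsets of $\ell_p$, $2\le p<\infty$ [22, Theorem 1.2];
- $M\lesssim1$ for shortest-path metrics of weighted planar graphs [23, Corollary 3.3].

For $p=\max\{2,\ln(n+1)\}$, the map $v\mapsto(d(v,u))_{u\in V_0}$ embeds $V_0$ in $\ell_p$ with distortion at most $e$. Hence $M^2\lesssim\log2n$ for every metric.

**Lemma 10.** $\sum_ir_i^2\le4M^2JD$, where $M$ is the constant of $(V_0,d)$.

*Proof.* Give each consumer mass $\pi_i=1$, and give the substation a large mass $\pi_0$. For small $\delta>0$, consider the chain that moves from $u$ to $v\neq u$ with probability $\delta g_{uv}/\pi_u$ and otherwise stays. It is reversible with respect to $\pi$, and
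$$\sum_u\pi_u\,\mathbb E_u\,d(\zeta_1,u)^2=2\delta J .$$
Therefore
$$\sum_{i\in V}\mathbb E_i\,d(\zeta_t,i)^2\le2M^2\delta Jt. \tag{14}$$
Let $\pi_0\to\infty$. Then (14) holds for the chain absorbed at $0$, whose transition matrix on $V$ is $\mathrm{Id}-\delta L$. Starting from $i$, its expected number of visits to $j$ is $X_{ij}/\delta$.

By (4) and $d(i,0)\ge r_i$, the chain spends expected time at most $D/\delta$ at distance less than $r_i$ from $i$. Choose $t$ uniformly from $\{0,\dots,T-1\}$, where $T:=\lceil2D/\delta\rceil$. Then $d(\zeta_t,i)\ge r_i$ with probability at least $1/2$. Averaging (14) gives
$$\tfrac12\sum_ir_i^2\le M^2\delta J(T-1)\le2M^2JD. \qquad ∎$$

**Theorem 2.** Under Assumption 1, for all $d$, $k$, $K\ge0$, and $\bar y>0$,
$$J_{\rm rad}\lesssim\min\{\log2n,\ n/k\}\,J_{\rm mesh}.$$
If $d$ is Euclidean, or is the shortest-path distance in a weighted planar graph, then
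$$J_{\rm rad}\lesssim\log(2n/k)\,J_{\rm mesh}.$$
The plan of Theorem 1 with $\varepsilon=1$ meets both bounds.

*Proof.* Lemmas 9 and 10 show that every plan satisfies
$$\Psi\lesssim\big(M^2+\log(2n/k)\big)JD .$$
For a second bound, put $f_i:=d(i,0)$. The fractional star with $g_{i0}=1$ has $D=1$ and cost $f^\top f$, so Lemma 5 gives $\Psi\le68f^\top f$. For any plan, the row sums of $X$ are at most $(n/k)D$, and hence so is its largest eigenvalue. Thus
$$f^\top f\le(n/k)\,D\,f^\top Lf\le(n/k)\,JD .$$
Apply both bounds to an optimal meshed plan, which has $D\le\bar y$ and $J\ge J_0$. Theorem 1 and the estimates of $M$ complete the proof. ∎

### B. Extremal networks

**Theorem 3.** Under Assumption 1, both bounds of Theorem 2 have the optimal order for all $1\le k\le n$.

(a) There are points in the Euclidean plane and a tolerance $\bar y$ such that $J_{\rm rad}\gtrsim\log(2n/k)\,J_{\rm mesh}$ for every $K\ge0$. The same holds for a planar-graph metric.

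(b) There are a metric, strictly positive gains, and a tolerance such that $J_{\rm rad}\gtrsim\min\{\log2n,n/k\}\,J_{\rm mesh}$.

*Proof.* Since $J_{\rm rad}\ge J_{\rm mesh}$, we may assume that $n/k$ is large.

(a) Let $h:=\lfloor\sqrt{n/k}\rfloor$ and $\eta:=1/(8n)$. Put the substation at $(0,1)$. Distribute the consumers over the sites $\{1,\dots,h\}^2$, at least $k$ per site. One consumer lies on each site, and the others lie at distinct points within $\eta$ of it.

Using single circuits, join adjacent sites, join the substation to $(1,1)$, and join every other consumer to its site. This plan costs $O(h^2)$. Effective resistances in the $h\times h$ grid are $O(\log h)$ [24], so $X_{ii}\lesssim\log h$. By Lemma 1 and (3), the plan is feasible for all $K$ with some $\bar y\asymp k\log h$.

All radii satisfy $r_i\le2\eta$, so Lemma 4(a) places a center at every site. Let $\lambda$ be uniform on one center per site. Then $\lambda(B(z,t))\le16t^2/h^2$ for $t\ge1$. At least half of these centers have $d(z,0)\ge h/3$, so the left side of (7) is at least $(h/8)\ln(h/3)$. Every feasible radial plan therefore has
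$$J\gtrsim kh^2\log^2h/\bar y\asymp h^2\log h .$$
The same estimates hold when $d$ is the path metric of the planar mesh just constructed.

(b) If $k\le\sqrt n$, use (a). Otherwise, take a 4-regular graph on $V$ whose Laplacian $L_0$ has spectral gap at least a universal $c_0>0$. Such graphs exist for all large $n$ [25], and their diameter satisfies $\Delta\asymp\log n$. Let $d$ be the graph distance on $V$, and set $d(i,0):=\Delta$.

A ball of radius $t$ has at most $5^t$ nodes, so $r_i\gtrsim\Delta$. By Lemma 5, every radial plan has $JD\gtrsim n\Delta^2$.

Now install $\Delta$ circuits on each graph edge and one circuit from each consumer to the substation. The cost is $3n\Delta$, and $L=\Delta L_0+\mathrm{Id}/\Delta$. The matrix $e^{-tL_0}$ is stochastic, with entries at most $1/n+e^{-c_0t}$. Since $X=\int_0^\infty e^{-tL}dt$,
$$D\le\int_0^\infty\Big(\frac kne^{-t/\Delta}+\min\{1,ke^{-c_0\Delta t}\}\Big)dt=\frac{k\Delta}n+\frac{1+\ln k}{c_0\Delta}.$$
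By Lemma 3, this plan is feasible for suitable positive gains and some $\bar y\lesssim1+k\Delta/n$. Consequently,
$$\frac{J_{\rm rad}}{J_{\rm mesh}}\gtrsim\frac{\Delta}{1+k\Delta/n}\gtrsim\min\{\log2n,\ n/k\}. \qquad ∎$$

## VI. Conclusion

For linearized networks with parallel circuits and express lines, one geometric index determines the cost of radial planning against dynamic attacks on any $k$ nodes, up to constant factors. A near-optimal plan can be computed in polynomial time and remains secure when the inverters are retuned. No other controller with continuous output can lower the cost of radial planning by more than a constant factor. Meshing can lower it by a logarithmic factor, and we have determined the worst-case order of that factor for all $n$ and $k$.

Three directions remain. First, our constants are large and have not been optimized, so the results describe scaling and do not replace the exact program of [1] on small feeders. Second, for $k\ge2$ the construction uses express lines, and we do not know whether a constant factor is attainable without them. Third, the analysis does not cover inverter saturation, mixed conductor types, or nonlinear power flow.
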